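# ENNS Revisited: The Exact Error Exponent of the Bootstrap Vote and Selection Consistency in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensemble neural network selection (ENNS) runs a stage-wise neural selector on bootstrap samples and keeps the variables that win a vote. Yang and Maiti stated its selection consistency for linear and logistic models with independent predictors. We determine what such a vote guarantees for an arbitrary response model, network and training method. If one run errs on a variable with probability $\theta$, the worst-case error probability of the vote is $\theta^{\alpha+o(1)}$, given enough rounds. For all but countably many vote thresholds $\pi$, the exponent $\alpha$ is given by a variational formula involving only $\pi$ and the resampling fraction. For the ordinary bootstrap, $\alpha=1$ when $\pi\le0.632$, $\alpha=3/2$ when $0.633\le\pi\le0.693$, and $\alpha=e/(e-1)$ when $\pi\ge0.846$. We deduce conditions for the absence of false positives and for exact selection, with matching converses.

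## 1 Introduction

Consider independent copies $(x_1,y_1),\dots,(x_n,y_n)$ of a pair $(X,Y)$, where $X\in\mathbb R^p$ and $p$ may be much larger than $n$. The response is real or binary, and it depends on $X$ through an unknown set $S$ of $s$ variables. The other variables are called null. The goal is to recover $S$.

Deep neural pursuit (DNP) [13] adds variables to a network one at a time, according to the size of their gradients. It stops at a budget of $s_0$ variables, so it must select null variables when $s_0>s$. ENNS [21] removes them by repeating DNP on resamples and voting. Theorems 4.1 and 4.2 of [21] state that the false positive probability tends to zero and that $\mathbb P(\hat S=S)\to1$. They concern linear and logistic models with independent predictors and $s_0\le Cs=o(p)$.

The main difficulty is that bootstrap samples overlap heavily. For dependent rounds, the bound in [21] concerns a single null variable and contains a term of order $(s_0-s)/p$. Exact selection calls for a bound that can be summed over all $p-s$ null variables. One therefore needs to know by what power a vote reduces a small error probability.

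We find this power. The upper bound is uniform in $n$ and uses no property of the selector, so it covers nonconvex training, dropout and random initialization. For example, take the ordinary bootstrap and a threshold of $0.65$. Then the absence of false positives is guaranteed if and only if $s_0=o(p^{1/3})$. Below the threshold $1-1/e$, the vote gains no power at all in the worst case.

Section 2 reviews earlier work. Section 3 describes the algorithm and defines the exponent. Section 4 states the theorems, Section 5 gives examples, and Section 6 concludes. Assumptions, supporting propositions and proofs are in the appendices.

## 2 Related works

### 2.1 Variable selection in neural networks

Selection consistency is known for adaptive group lasso in analytic networks [5], for sparse Bayesian networks [19], and for a procedure based on the second-order Stein formula [6]. Each result uses the structure of its estimator and model. None of them analyzes a vote over resamples.

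### 2.2 Error bounds for bagged selection

Let $q$ be the probability that an observation enters a resample. Let $\pi$ be the vote threshold and $\theta$ the error probability of one run.

Markov's inequality bounds the error of the vote by $\theta/\pi$. This is how [21] treats missed variables. For half-samples and $\pi>1/2$, Meinshausen and Bühlmann [15] and Shah and Samworth [17] obtain $\theta^2/(2\pi-1)$. The latter paper has sharper bounds under shape assumptions on the selection frequencies. Beinrucker, Dogan and Blanchard [3] treat $q=1/k$ for integers $k$. These arguments use disjoint subsamples, which do not exist when $q>1/2$. Hofner, Boccuto and Göker [12] note that larger subsamples would need a different bound.

For general $q$, the strongest bound we know comes from Finner's inequality [8], in the form of the read-$k$ tail bound [10]. It equals $\exp\{-\mathrm{KL}(\pi\|\theta)/q\}$, with the Bernoulli relative entropy, and has order $\theta^{\pi/q}$. Sun and Melikechi [18] recently gave the bound $\exp\{-2(\pi-\theta)^2/(q+1/B)\}$ for $B$ rounds. It is effective for small $q$, but does not vanish with $\theta$.

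Our exponent is strictly larger than $\pi/q$ whenever $q<\pi<1$. It recovers the exponent 2 of [15, 17], and it comes with a matching lower bound.

### 2.3 Probabilistic tools

We split the information in a rare event among the observations by a pointwise chain rule. This idea comes from the min-entropy sampling lemmas of Nisan and Zuckerman [16] and Vadhan [20]. The additional step here is a martingale decomposition that replaces the signed pieces by nonnegative weights, at a cost independent of $n$.

The resulting extremal problem for weighted Bernoulli sums has been studied in connection with fractional matchings and simultaneous bets [1, 4, 9]. We do not claim the elementary evaluations of it used below as new.

## 3 Methodology: the ensemble vote and its exponent

### 3.1 The ensemble selection algorithm

A *base selector* maps a resample to a set $J\subset\{1,\dots,p\}$ with $|J|\le s_0$. It may be randomized, but it sees the data only through the resample.

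In ENNS the base selector is DNP. At each step, DNP trains a network on the current variables and holds the input weights of the other variables at zero. The *score* of a candidate is the Euclidean norm of the gradient of the empirical loss in its input weights, possibly averaged over dropouts. The candidate with the largest score enters.

Draw $B$ independent resamples, obtain $J_1,\dots,J_B$, and fix $\pi\in(0,1)$. One pass of ENNS returns
$$\hat S=\Big\{j:\ \frac1B\sum_{b=1}^B\mathbf 1\{j\in J_b\}\ge\pi\Big\}.$$
The multi-pass version removes the admitted columns and repeats with the remaining budget. It stops when a pass admits nothing or the budget is used up.

We allow three resampling schemes, each with a limiting inclusion probability $q\in(0,1)$:

- $m$ draws with replacement, where $m/n\to\lambda$ and $q=1-e^{-\lambda}$;
- $m$ draws without replacement, where $m/n\to q$;
- independent inclusion of each observation with probability $q$.

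The ordinary bootstrap has $q=1-1/e$. We write $q_n$ for the exact inclusion probability.

### 3.2 The voting exponent

Let $\xi_1,\xi_2,\dots$ be independent Bernoulli$(q)$ variables. Define
$$\psi_q(t)=\sup_w\ \mathbb P\Big(\sum_iw_i\xi_i>t\Big),\qquad \tau(\pi)=\inf\{t:\psi_q(t)<\pi\},\qquad \alpha(\pi)=\frac1{\tau(\pi)},$$
where $w$ ranges over probability vectors of finite length. We have $\psi_q(t)=1$ for $t<q$ and $\psi_q(1)=0$, so $1\le\alpha\le1/q$.

One may think of $w_i$ as the share of some misleading evidence carried by observation $i$. A resample retains the share $\sum_iw_i\xi_i$, and $\tau(\pi)$ is the largest share that a fraction $\pi$ of the resamples can retain.

Call $\pi$ *regular* if $\psi_q(t)>\pi$ for all $t<\tau(\pi)$. If $\pi$ is not regular, then $\psi_q$ equals $\pi$ on an interval. Hence all but countably many thresholds are regular.

## 4 Theoretical Guarantee

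The assumptions are listed in Appendix A. Assumptions 1–3 require one of the schemes above, symmetry among the null variables, and $s\le p/2$. They impose no model for the response, and they allow dependent predictors such as equicorrelated Gaussian ones. In Theorems 4.1–4.3, the constants $C,c,n_0$ do not depend on the data distribution, the base selector, $p$ or $B$.

**Theorem 4.1 (error of a vote).** *Suppose Assumption 1 holds. Consider an event determined by one resample and the internal randomness of one round. Let $\hat\Pi$ be the fraction of the $B$ rounds in which it occurs.*

*(a) Let $t\in(q,1]$ and $\psi_q(t)<\pi$. If the event has probability at most $\theta$, then for $n\ge n_0$ and all $B$,*
$$\mathbb P(\hat\Pi\ge\pi)\le C\big(\theta^{1/t}+\theta e^{-cB}\big).$$

*(b) Let $t\in(0,1]$, and suppose $\mathbb P(\sum_iw_i\xi_i\ge t)>\pi$ for some finite probability vector $w$. Suppose some predictor has a continuous law. For all $\theta\in(0,1)$, $n\ge n_0$ and $B$, there is an event of probability at most $\theta$ with*
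$$\mathbb P(\hat\Pi\ge\pi)\ge c\max\{\theta^{1/t},\ \theta q_n^B\}.$$

Let $\pi$ be regular and $\eta>0$. As $B\to\infty$, the worst-case error therefore lies between $c\,\theta^{\alpha(\pi)+\eta}$ and $C\theta^{\alpha(\pi)-\eta}$, uniformly in large $n$. When (a) and (b) apply with the same $t$, the order is determined up to constants. This happens for the ordinary bootstrap with $t=2/3$ and $0.633\le\pi\le0.693$.

The next theorem controls all null variables simultaneously.

**Theorem 4.2 (false positives).** *Suppose Assumptions 1–3 hold.*

*(a) If $t\in(q,1]$ and $\psi_q(t)<\pi$, then for $n\ge n_0$,*
$$\mathbb P(\hat S\not\subset S)\le\mathbb E|\hat S\setminus S|\le C\Big\{\Big(\frac{s_0}{p^{1-t}}\Big)^{1/t}+s_0e^{-cB}\Big\}.$$
*In particular, $\mathbb P(\hat S\subset S)\to1$ if $B/\log(2s_0)\to\infty$ and $s_0\le p^{1-\tau(\pi)-\eta}$ for some $\eta>0$.*

*(b) Let the predictors be i.i.d. with a continuous law, let $B\to\infty$ and $s_0\to\infty$, and let $t$ be as in Theorem 4.1(b). Every symmetric base selector with budget $s_0/2$ can be enlarged to a symmetric one with budget $s_0$ for which*
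$$\mathbb P(\hat S\not\subset S)\ge1-\exp\Big\{-c\Big(\frac{s_0}{p^{1-t}}\Big)^{1/t}\Big\}-o(1).$$
*In particular, this probability can tend to one if $\pi$ is regular and $s_0\ge p^{1-\tau(\pi)+\eta}$.*

Part (b) holds however strong the signals are. Thus $s_0=o(p)$ and $B\to\infty$ are not enough for voting alone to remove false positives.

**Theorem 4.3 (selection consistency).** *Suppose Assumptions 1–3 hold, $s\le s_0$ and $B/\log(2s_0)\to\infty$.*

*(a) Let $t,t'\in(q,1]$ satisfy $\psi_q(t)<\pi$ and $\psi_q(t')<1-\pi$. If*
$$s_0=o(p^{1-t})\qquad\text{and}\qquad\max_{j\in S}\mathbb P(j\notin J)=o(s^{-t'}),$$
*then $\mathbb E|\hat S\,\triangle\,S|\to0$, and so $\mathbb P(\hat S=S)\to1$. The multi-pass version also returns $S$ with probability tending to one.*

*(b) Let the predictors be i.i.d. with a continuous law, let $1-\pi$ be regular, and let $s\to\infty$. Suppose $s^{-\tau(1-\pi)+\eta}\le\beta\le1$ for some $\eta>0$. Every symmetric base selector with miss probabilities at most $\beta/2$ can be changed into a symmetric one with the same budget and miss probabilities at most $\beta$, for which $\mathbb P(S\subset\hat S)\to0$.*

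At regular thresholds, the critical budget is therefore $p^{1-\tau(\pi)}$ and the critical miss probability is $s^{-\tau(1-\pi)}$. For instance, take a majority vote with $q<1/2$. It recovers $S$ exactly when $s_0=o(\sqrt p)$ and each true variable is missed with probability $o(s^{-1/2})$. A single run may then make a diverging number of errors of both kinds.

Finally, we give a signal condition for DNP itself.

**Theorem 4.4 (deep networks).** *Let the base selector be DNP with squared-error or cross-entropy loss, and suppose Assumptions 1 and 3–5 hold. Let $t\in(q,1)$ and $\psi_q(t)<\pi$. If $s\le s_0=o(p^{1-t})$ and $B/\log(2s_0)\to\infty$, then both versions of ENNS return $S$ with probability tending to one.*

The networks may have any width and any fixed depth. Training need not reach a minimum, $Y$ needs only a second moment, and $s_0/s$ may grow polynomially in $p$. The proof that true variables enter uses standard uniform convergence. The new ingredient is the control of the remaining $s_0-s$ steps, in which the network fits noise.

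## 5 Examples

The following values come from Proposition A.2. The last column is the budget allowed by Theorem 4.2(a).

| Resampling | Threshold | Exact exponent $\alpha$ | Markov or Finner exponent | Budget $s_0$ |
|---|---|---|---|---|
| ordinary bootstrap | $\pi\le0.632$ | $1$ | $1$ | none |
| ordinary bootstrap | $0.633\le\pi\le0.693$ | $3/2$ | below $1.10$ | $o(p^{1/3})$ |
| ordinary bootstrap | $\pi\ge0.846$ | $e/(e-1)\approx1.58$ | $1.34$ at $\pi=0.846$ | $p^{1/e-\eta}$ |
| $q=1-1/k$ | $\pi>q$ | $k/(k-1)$ | $\pi/q$ | $p^{1/k-\eta}$ |
| $0.3\le q<1/2$ | $\pi=1/2$ | $2$ | $1/(2q)$ | $o(p^{1/2})$ |

Both $\alpha(\pi)$ and $\alpha(1-\pi)$ exceed one exactly when $q<\pi<1-q$. So the ordinary bootstrap can improve the worst-case order of one kind of error, but never of both. With that scheme, the threshold $0.3$ used in the simulations of [21] improves the order of misses and not that of false positives.

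The selectors in our converses are built for the purpose, and a particular selector may do better. Some budget restriction is nevertheless needed for ordinary selectors. Proposition A.3 shows that plain gradient ranking fails beyond $p^{1-q}$ under independent inclusion.

## 6 Conclusion

The worst-case performance of bagged selection is governed by a quantile problem for weighted Bernoulli sums. This yields conditions for the consistency of ENNS whose exponents cannot be improved without further information on the base selector.

Two limitations remain. Our constants are large, so the results describe orders of magnitude and are not meant for numerical calibration. Also, we have not evaluated $\alpha$ in closed form everywhere. For the ordinary bootstrap with $0.694\le\pi\le0.845$, the variational formula applies, but we have only located its value between $3/2$ and $e/(e-1)$.

## Appendix A: Assumptions and propositions

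### A.1 Assumptions

**Assumption 1 (resampling).** The observations are i.i.d. The resamples follow one of the schemes of Section 3.1. The resampling indices and internal randomness are i.i.d. across rounds and independent of the data.

In each scheme the inclusion indicators are exchangeable and have nonpositive pairwise covariances. For the bootstrap, the latter follows from $(1-2/n)^m\le(1-1/n)^{2m}$. Any fixed number of the indicators converge in law to independent Bernoulli$(q)$ variables.

**Assumption 2 (symmetry).** The law of $(X,Y)$ is invariant under permutations of the null predictors. In every pass the base selector is *symmetric*: permuting the null columns of its input permutes the law of its output in the same way.

This is the kind of exchangeability used in [15].

**Assumption 3 (sparsity).** As $n\to\infty$, we have $p\to\infty$, $1\le s\le p/2$ and $1\le s_0\le p$.

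The last two assumptions are needed only for Theorem 4.4.

**Assumption 4 (design and networks).** The predictors are independent, centered and lie in $[-1,1]$. The null predictors are identically distributed and jointly independent of $(Y,X_S)$.

Every network evaluated by DNP, including dropout versions, has a fixed number $D$ of hidden layers. The activations come from a fixed finite list with $|\sigma(0)|,|\sigma'|,|\sigma''|\le1$. At every unit, the bias and incoming weights have total $\ell_1$ norm at most $K_n$, where $K_n\ge1$. Training ignores column labels, and ties are broken at random. Put
$$\Lambda_n=\max\{K_n^{D+1},(\mathbb EY^2)^{1/2}\}<\infty.$$

Define the *population score* of a candidate by replacing the empirical loss in its score with the expected loss on a new observation.

**Assumption 5 (signal).** There is a sequence $\gamma_n$ with $\gamma_n/(\Lambda_n^3\sqrt{\log p/n})\to\infty$ for which the following has probability tending to one. At every step of a DNP run whose current set $T$ is a proper subset of $S$, some $j\in S\setminus T$ has population score at least $\gamma_n$.

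To interpret this, let $d(x)$ be the gradient of the output pre-activation with respect to the first-layer pre-activations. For an unselected $j$, independence shows that the population gradient is $-\kappa\,\mathbb E[YX_jd(X)]$. Here $\kappa=2$ for squared error and $\kappa=1$ for cross-entropy. In a linear model with coefficients $b_j$, this equals $-\kappa b_j\mathrm{Var}(X_j)\,\mathbb Ed(X)$.

Suppose the network has a skip path, meaning a chain of linear units joined to the output by fixed weights one, with no other outgoing connections and no dropout. Then one coordinate of $d$ equals one. For every response model and every training method, the population score of each unselected $j$ is then at least $|\mathrm{Cov}(X_j,Y)|$. So Assumption 5 holds whenever
$$\min_{j\in S}|\mathrm{Cov}(X_j,Y)|\gg\Lambda_n^3\sqrt{\log p/n}.$$

### A.2 Propositions

The first proposition is the finite-sample inequality behind the theorems. It allows any resampling design.

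**Proposition A.1.** *Let $Z_1,\dots,Z_n$ be independent, and let $A$ be a random subset of $\{1,\dots,n\}$ independent of them. For each subset $a$, let $h_a\in[0,1]$ be a measurable function of $(Z_i)_{i\in a}$. Put*
$$\Pi=\sum_a\mathbb P(A=a)h_a,\qquad\theta=\mathbb E\Pi,\qquad\delta=\mathbb P(\Pi\ge\pi),\qquad\psi_A(t)=\sup_w\mathbb P\Big(\sum_{i\in A}w_i>t\Big),$$
*where $w$ ranges over probability vectors. Suppose $t\in(0,1]$, $\delta>0$ and $\Delta=\pi-\psi_A(t)>0$.*

*(a) We have*
$$\delta^t\le\frac{2\theta}\Delta\exp\sqrt{\frac{8\log(1/\delta)}\Delta}.$$

*(b) If the indicators $\mathbf 1\{i\in A\}$ have means at most $q<t$ and nonpositive pairwise covariances, then*
$$\delta^t\le\frac{2\theta}\Delta\exp\frac{34}{\Delta(t-q)}.$$

**Proposition A.2.** *Let $k\ge2$ be an integer with $q\le1-1/k$. Then $\psi_q(1-1/k)=q$. Moreover:*

1. *If $\pi\le q$, then $\alpha(\pi)=1$.*
2. *If $\pi>q$, then $\alpha(\pi)\ge k/(k-1)$. Equality holds if $\pi<kq^{k-1}-(k-1)q^k$, or if $q=1-1/k$.*
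3. *If $\pi>1-(2\sqrt3-3)/\max\{3,\frac1{q(1-q)}-3\}$, then $\alpha(\pi)=1/q$.*
4. *If $q<\pi<1$, then $\alpha(\pi)>\pi/q$.*

*The thresholds $\pi<q$, those in the equality cases of part 2, and those in part 3 are regular.*

**Proposition A.3.** *Suppose Assumption 3 holds. Let the predictors be i.i.d. uniform on $[-1,1]$, let $Y\in\{0,1\}$, and let the null predictors be independent of $(Y,X_S)$. Use independent inclusion. On a resample $A$, let $J$ contain the $s_0$ indices with the largest $|\sum_{i\in A}(y_i-\frac12)x_{ij}|$. If $\log p=o(n)$ and $s_0\ge\max\{2s,p^{1-q+\eta}\}$ for some $\eta>0$, then $\mathbb P(\hat S\subset S)\to0$ for every $\pi<1$ and every sequence $B$.*

## Appendix B: Proofs

### Proof of Proposition A.1

If $\delta=1$, then $\theta\ge\pi\ge\Delta$ and both claims hold. Assume $\delta<1$. Let $F=\{\Pi\ge\pi\}$, $\nu=\mathbb P(\cdot\mid F)$ and $H=\log(1/\delta)$.

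*Step 1: the chain rule.* Let $P_i$ be the law of $Z_i$. Let $M_i(z_1,\dots,z_i)$ be the probability of $F$ when the first $i$ observations are fixed at these values. Put $L_i=M_i/M_{i-1}$, with $L_i=1$ if $M_{i-1}=0$. Then
$$\int L_i\,P_i(dz_i)=1\qquad\text{and}\qquad\frac{d\nu}{d\mathbb P}=\prod_iL_i.$$
Under $\nu$, the conditional law of $Z_i$ given the past is $L_i\,dP_i$. Also $\nu$-almost surely, the variables $\ell_i=\log L_i$ are finite and $\sum_i\ell_i=H$.

For a fixed subset $a$,
$$\mathbb E_\nu\Big[h_a\exp\Big(-\sum_{i\in a}\ell_i\Big)\Big]\le\mathbb E\Big[h_a\prod_{i\notin a}L_i\Big]=\mathbb Eh_a.\tag{1}$$
To see the equality, fix the coordinates in $a$ and integrate the others in decreasing order of index. When $z_i$ is integrated, $L_i$ is the only remaining factor that depends on it.

From now on let $Z\sim\nu$, with $A$ independent of $Z$. Write $\xi_i=\mathbf 1\{i\in A\}$ and
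$$U=\sum_i\ell_i(\xi_i-t)=\sum_{i\in A}\ell_i-tH.$$
Splitting according to whether $U>v$ and using (1) gives, for every $v$,
$$\pi\le\mathbb E_\nu h_A\le\mathbb P_\nu(U>v)+e^v\delta^{-t}\theta.\tag{2}$$

*Step 2: nonnegative weights.* Put
$$w_i=(\ell_i-2)_+,\qquad r_i=\min(\ell_i,2),\qquad\mu_i=\mathbb E_\nu[r_i\mid Z_1,\dots,Z_{i-1}].$$
We claim that
$$r_i^2\le4(r_i-1+e^{-\ell_i}).$$
This is immediate if $\ell_i>2$. Otherwise, use the fact that
$$\frac{r-1+e^{-r}}{r^2}=\int_0^1(1-v)e^{-rv}\,dv$$
decreases in $r$ and exceeds $1/4$ at $r=2$.

The conditional $\nu$-mean of $e^{-\ell_i}=1/L_i$ is at most one. It follows that $r_i$ is square integrable, and
$$\mathbb E_\nu[r_i^2\mid Z_1,\dots,Z_{i-1}]\le4\mu_i,\qquad0\le\mu_i\le2.\tag{3}$$
Write $\bar\mu=\sum_i\mu_i$ and $R=\sum_i(r_i-\mu_i)(\xi_i-t)$. Then
$$U=\sum_iw_i(\xi_i-t)+\sum_i\mu_i(\xi_i-t)+R.\tag{4}$$
Given $A$, the variable $R$ is the final value of a martingale. By (3), its total conditional variance $V$ is at most $4\bar\mu$.

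*Step 3: part (a).* The weights $w_i+\mu_i$ are nonnegative and depend only on $Z$. Hence the first two sums in (4) have a positive total with probability at most $\psi_A(t)$. Moreover,
$$\mathbb E_\nu R^2\le4\,\mathbb E_\nu\bar\mu=4\,\mathbb E_\nu\sum_ir_i\le4H.$$
Thus $\mathbb P_\nu(U>v)\le\psi_A(t)+4H/v^2$. Taking $v=\sqrt{8H/\Delta}$ in (2) proves (a).

*Step 4: part (b).* Put $g=(t-q)/2$ and rewrite (4) as
$$U=\sum_iw_i(\xi_i-t)+\sum_i\mu_i(\xi_i-t+g)+(R-g\bar\mu).$$
The first term is positive with probability at most $\psi_A(t)$.

Given $Z$, the second term has mean at most $-g\bar\mu$ and variance at most $\sum_i\mu_i^2/4\le\bar\mu/2$. By Chebyshev's inequality, it exceeds $u>0$ with probability at most
$$\frac{\bar\mu/2}{(u+g\bar\mu)^2}\le\frac1{8ug}.$$

For the third term we use the Dubins–Savage inequality [7]. It states that a square-integrable martingale started at zero, with final value $R$ and total conditional variance $V$, satisfies $\mathbb P(R\ge u+bV)\le1/(1+ub)$ for $u,b>0$. Taking $b=g/4$ shows that the third term exceeds $u$ with probability at most $4/(ug)$.

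Altogether,
$$\mathbb P_\nu(U>2u)\le\psi_A(t)+\frac{33}{4u(t-q)}.$$
For $u=17/\{\Delta(t-q)\}$, the last term is at most $\Delta/2$. Now apply (2) with $v=2u$. ∎

### Proof of Proposition A.2

A single weight shows that $\psi_q(t)\ge q$ for $t<1$. This proves part 1, and regularity for $\pi<q$.

Fix $w$ and let $f(q)=\mathbb P(\sum_iw_i\xi_i>1-1/k)$. Assign the indices independently and uniformly to $k$ classes. The complement of each class is a Bernoulli$(1-1/k)$ set, and at least one complement has weight at most $1-1/k$. Hence $f(1-1/k)\le1-1/k$.

The event defining $f$ is increasing. Russo's formula and the Efron–Stein inequality therefore give $f(1-f)\le q(1-q)f'$. So $\operatorname{logit}f(q)-\operatorname{logit}q$ is nondecreasing, and $f(q)\le q$ for $q\le1-1/k$. This proves $\psi_q(1-1/k)=q$ and the inequality in part 2.

With $k$ equal weights,
$$\mathbb P\Big(\sum_iw_i\xi_i\ge1-1/k\Big)=kq^{k-1}-(k-1)q^k.$$
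This gives the first equality case and its regularity. The second follows from $\alpha\le1/q$. Any threshold with $\tau(\pi)=q$ is regular, since $\psi_q=1$ below $q$.

For part 3 we use the following result of [11]: a variable $W$ with mean zero and variance one satisfies $\mathbb P(W\ge0)\ge(2\sqrt3-3)/\mathbb EW^4$. The kurtosis of $\xi_i$ is $\frac1{q(1-q)}-3$. Additivity of fourth cumulants shows that the kurtosis of $\sum_iw_i(q-\xi_i)$ is at most the larger of this number and 3. Hence $\psi_q(q)<\pi$, and $\tau(\pi)=q$.

For part 4, Markov's inequality gives $\tau(\pi)\le q/\pi$. Suppose equality holds. Then a sequence of weighted sums converges in law to a distribution on $[0,1]$ with mean $q$ and mass at least $\pi$ on $[q/\pi,1]$. This distribution must put mass $\pi$ at $q/\pi$ and the rest at zero.

Sort each weight vector in decreasing order and pass to a coordinatewise limit $w$. By Chebyshev's inequality for the small weights, the limiting law is that of $q(1-\sum_iw_i)+\sum_iw_i\xi_i$. It has exactly two support points only if exactly one $w_i$ is positive. Its upper point then has mass $q\ne\pi$, a contradiction. ∎

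### Proof of Proposition A.3

For null $j$, the variables $u_{ij}=(2y_i-1)x_{ij}$ are i.i.d. uniform on $[-1,1]$. Put $b=\sqrt{2n\log p/3}$ and fix a small $\zeta>0$.

The moderate deviation principle for bounded i.i.d. variables gives $\mathbb P(\sum_iu_{ij}\ge(1-\zeta)b)=p^{-(1-\zeta)^2+o(1)}$. So, with probability tending to one, the null index $j^*$ with the largest full-sample sum has a sum of at least $(1-\zeta)b$. Its sum over $A$ equals $q$ times its full sum plus $O_P(\sqrt n)$. It therefore exceeds $(1-2\zeta)qb$ with probability tending to one.

We also have $|A|\le(1+\zeta)qn$ with probability tending to one, and $\mathbb Ee^{\lambda u_{ij}}\le e^{\lambda^2/6}$. Given such an $A$, the expected number of null indices with $|\sum_{i\in A}u_{ij}|\ge(1-2\zeta)qb$ is at most
$$2p^{1-q(1-2\zeta)^2/(1+\zeta)},$$
which is $o(s_0)$ for small $\zeta$. Since $s\le s_0/2$, we get $\mathbb P(j^*\in J)\to1$. Markov's inequality, applied to the fraction of rounds that omit $j^*$, gives $\mathbb P(j^*\in\hat S)\to1$. ∎

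### Proof of Theorem 4.1

*(a)* Let $A$ be the set of observations in a resample. We first show that
$$\limsup_{n\to\infty}\psi_A(t)\le\psi_q(t)\qquad\text{for }t>q.\tag{5}$$
By exchangeability, it suffices to consider decreasing weights $w$. Fix $N$ and write $w=w'+w''$, where $w''_i=\min(w_i,w_N)$. Let $|\cdot|$ denote total weight.

The vector $w'$ is supported on the first $N$ indices. Their inclusion indicators converge in total variation to independent Bernoulli variables. Thus, uniformly in $w$,
$$\mathbb P\Big(\sum_{i\in A}w'_i>t|w'|\Big)\le\psi_q(t)+o(1).$$
Next, $\sum_i(w''_i)^2\le|w''|^2/N$. Nonpositive covariances and Chebyshev's inequality give
$$\mathbb P\Big(\sum_{i\in A}w''_i>t|w''|\Big)\le\frac1{4N(t-q_n)^2}.$$
Adding these bounds, and letting $n\to\infty$ and then $N\to\infty$, proves (5).

Let $h_a$ be the probability of the event given the data and $A=a$. It averages over multiplicities, ordering and internal randomness, and depends only on the observations in $a$. Define $\Pi$ as in Proposition A.1, so that $\mathbb E\Pi\le\theta$. Choose $\pi'$ with $\psi_q(t)<\pi'<\pi$. By (5) and Proposition A.1(b),
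$$\mathbb P(\Pi\ge\pi')\le C\theta^{1/t}\qquad\text{for }n\ge n_0.$$

Given the data, $B\hat\Pi$ is $\mathrm{Bin}(B,\Pi)$. For $x\le\pi'$, size-biasing and Hoeffding's inequality give
$$\mathbb P\{\mathrm{Bin}(B,x)\ge\pi B\}\le\frac x\pi\,\mathbb P\{\mathrm{Bin}(B-1,x)\ge\pi B-1\}\le Cxe^{-cB}.$$
Taking expectations on $\{\Pi<\pi'\}$ proves (a).

*(b)* Let $w_1,\dots,w_k$ be the positive weights, let $n\ge2k$, and put $x=(2^{-k}\theta)^{1/t}$. Choose disjoint sets $I_1,\dots,I_k\subset\mathbb R$ such that the predictor falls in $I_r$ with probability $x^{w_r}/n$.

Call its column *flagged* on a set of rows if the sets $I_r$ that it visits on those rows have total weight at least $t$. Different sets must be visited on different rows. Hence the probability of being flagged on the full sample is at most
$$\sum_{\substack{G\subset\{1,\dots,k\}\\ \sum_{r\in G}w_r\ge t}}\ \prod_{r\in G}x^{w_r}\le2^kx^t=\theta.\tag{6}$$
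A column flagged on a resample is flagged on the full sample, so the same bound holds for a resample.

Call the column *loaded* if it visits each $I_r$ exactly once in the full sample. This has probability at least
$$\frac{n(n-1)\cdots(n-k+1)}{n^k}\;x\,(1-k/n)^{n-k}\ge c\,\theta^{1/t}.\tag{7}$$
Given data with a loaded column, the rounds flag it independently. By exchangeability their common flagging probability does not depend on the data, and it converges to $\mathbb P(\sum_rw_r\xi_r\ge t)>\pi$.

For $n\ge n_0$, the flagged fraction therefore exceeds $\pi$ with conditional probability tending to one as $B\to\infty$. For bounded $B$ this probability is at least $\pi^B$. It is thus bounded below uniformly in $B$, which gives the lower bound $c\,\theta^{1/t}$.

Finally, use the same construction with $k=1$ and $t=1$. A loaded column is then flagged in every round with probability $q_n^B$. This gives the lower bound $c\,\theta q_n^B$. Take whichever of the two events gives the larger bound. ∎

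### Proof of Theorem 4.2

*(a)* By Assumption 2, all null variables have the same probability of belonging to $J$. Since $|J|\le s_0$, this probability is at most $s_0/(p-s)\le2s_0/p$. Apply Theorem 4.1(a) to each event $\{j\in J\}$ and sum over the null variables. For the last claim take $t=\tau(\pi)+\eta/2$.

*(b)* Apply the flagging rule above to every column, with $\theta=s_0/(4p)$. Add the columns flagged on the resample to $J$ whenever there are at most $s_0/2$ of them. The new selector is symmetric and has budget $s_0$.

By (6), the number of columns flagged on the full sample is binomial with mean at most $s_0/4$. It is at most $s_0/2$ with probability tending to one. On that event the addition takes place in every round.

By (7) and independence of the columns, a loaded null column exists with probability at least $1-\exp\{-c(p-s)\theta^{1/t}\}$. As $B\to\infty$, the first such column is flagged in more than a fraction $\pi$ of the rounds with conditional probability tending to one. This proves the bound. For the last claim we may assume $\eta<\tau(\pi)$. Regularity then allows $t=\tau(\pi)-\eta/2$. ∎

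### Proof of Theorem 4.3

*(a)* Put $\beta=\max_{j\in S}\mathbb P(j\notin J)$. A true variable loses the vote only if it is omitted in more than a fraction $1-\pi$ of the rounds. Theorem 4.1(a), at threshold $1-\pi$, gives
$$\mathbb E|S\setminus\hat S|\le C\big(s\beta^{1/t'}+se^{-cB}\big)\to0.$$
Theorem 4.2(a) gives $\mathbb E|\hat S\setminus S|\to0$.

For the multi-pass version with $s_0>s$, consider a pass on the fixed set of null columns with budget $s_0-s$. Define it regardless of the outcome of the first pass. The proof of Theorem 4.2(a) shows that it admits nothing with probability tending to one. When the first pass returns $S$, this is the second pass, and the algorithm stops with output $S$. If $s_0=s$, there is no second pass on that event.

*(b)* We may assume $\eta<\tau(1-\pi)$. Put $t'=\tau(1-\pi)-\eta/2$. By regularity, there are weights with $\mathbb P(\sum_rw_r\xi_r\ge t')>1-\pi$. Use the corresponding flagging rule with $\theta=\beta/2$, and delete the flagged columns from $J$.

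The new selector is symmetric, and by (6) its miss probabilities are at most $\beta$. Since $s\beta^{1/t'}\to\infty$, (7) shows that some true column is loaded with probability tending to one. With conditional probability tending to one, the first such column is deleted in more than a fraction $1-\pi$ of the rounds. It then loses the vote. ∎

### Proof of Theorem 4.4

Write $\Lambda=\Lambda_n$. Constants may depend on $D$ and on the list of activations. We first show that, uniformly over all variables and all networks in Assumption 4,
$$\|\text{resample gradient}-\text{population gradient}\|_2=O_P\big(\Lambda^3\sqrt{\log p/n}\big).\tag{8}$$

Let $\omega_i$ be the multiplicity of observation $i$. In all three schemes, $\mathbb E\sum_i\omega_i^2=O(n)$, and $\sum_i\omega_i\ge qn/2$ with probability tending to one.

All pre-activations are bounded by $C\Lambda$. Expand the gradient over the paths from first-layer units to the output. The absolute products of the weights along these paths sum to at most $K_n^D\le\Lambda$. So the left side of (8) is at most $2\Lambda$ times the largest deviation between the resample mean and the expectation of a function
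$$g(x,y)=\pm x_j\{y-\rho(f(x))\}\prod_{r=1}^D\sigma_r'(f_r(x)).$$
Here $f,f_1,\dots,f_D$ are pre-activations, and $\rho$ is the identity or the logistic function. The finitely many choices of activations $\sigma_r$ can be treated separately.

Let $e_i$ and $e_{ik}$ be independent Rademacher signs. For fixed data and a fixed vector $c\in\mathbb R^n$, put $R_r=\mathbb E\sup_f|\sum_ie_ic_if(x_i)|$, where $f$ ranges over the pre-activations of layer $r$. The maximal inequality for Rademacher sums and scalar contraction give, as in [2],
$$R_1\le CK_n\|c\|_2\sqrt{\log p},\qquad R_{r+1}\le CK_n(R_r+\|c\|_2).$$
Hence $R_r\le C\Lambda\|c\|_2\sqrt{\log p}$ for $r\le D+1$. The coordinate functions $\pm x_j$ satisfy the same bound.

The quantity $\omega_ig(x_i,y_i)$ is a Lipschitz function of the $D+2$ values $\pm x_{ij},f(x_i),f_1(x_i),\dots,f_D(x_i)$, with constant $c_i=C\omega_i(|y_i|+\Lambda)$. The vector contraction inequality [14] states that if $|a_i(v)-a_i(v')|\le\|b_i(v)-b_i(v')\|_2$ for all $v,v'$, then
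$$\mathbb E\sup_v\sum_ie_ia_i(v)\le\sqrt2\,\mathbb E\sup_v\sum_{i,k}e_{ik}b_{ik}(v).$$
Symmetrizing conditionally on the multiplicities and applying this inequality yields
$$\mathbb E\sup_g\Big|\sum_i\omega_i\{g(x_i,y_i)-\mathbb Eg\}\Big|\le C\Lambda\sqrt{\log p}\ \mathbb E\|c\|_2\le C\Lambda^2\sqrt{n\log p}.$$
This proves (8).

An unselected null variable has population gradient zero, because it is centered and independent of the response and of the other inputs. By (8), with probability tending to one, every score differs from its population value by less than $\gamma_n/2$. Assumption 5 and induction then show that the first $s$ steps of DNP select exactly $S$. Thus $\mathbb P(S\not\subset J)\to0$, and Markov's inequality gives
$$\mathbb P(S\not\subset\hat S)\le\frac{\mathbb P(S\not\subset J)}{1-\pi}\to0.$$
Assumption 4 implies Assumption 2, so Theorem 4.2(a) gives $\mathbb P(\hat S\subset S)\to1$. The multi-pass version is handled as in the proof of Theorem 4.3(a). ∎
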